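\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Paced Federated Muon Optimizer:\\ Near-Optimal Rates for Every Client Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clients in federated learning join, leave and reply at times that the server does not control. Many convergence bounds are known for this situation, but the best accuracy attainable on a given schedule has remained open in the standard non-convex setting with smooth and arbitrarily heterogeneous clients. We determine it for every schedule, up to logarithmic factors. Our starting point is a property of the federated compositional Muon method of Yan and Huang: under orthogonalized steps, the error of a client's tracker is controlled by the distance that the model has moved. We propose a paced federated Muon optimizer (FedPaceMuon), which uses an online shortest-path computation to decide when to move, and a variance-reduced variant (FedPaceMuon-VR). We then prove that the same shortest path limits every randomized algorithm. In particular, when the clients have fixed computation times, the maximum time and the mean time in the leading terms of the best previous bound are replaced by the mean and the $1/2$-power mean. Each replacement can save a factor of the number of clients.
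\end{abstract}

\section{Introduction}

Federated learning (FL)~\citep{mcmahan,kairouz} trains one model on data that remain with many clients. Its basic theory assumes that in each round the server reaches either all clients or a uniformly random subset. Under this assumption, methods such as SCAFFOLD~\citep{scaffold} converge whenever every client's loss is smooth, however different the losses are.

Real participation is far less regular. Devices follow daily cycles, disappear for long periods, and compute at very different speeds. With heterogeneous data a slow client cannot simply be dropped, because this changes the objective. The available guarantees therefore depend on a summary of the schedule, such as the longest absences or delays~\citep{mifa,anarchic,dude}, or the length of a window in which participation is balanced~\citep{wangji,crawshaw}. Tight time complexities are known when only the \emph{average} loss is required to be smooth~\citep{tr23,tyurin}. In that larger class one client can hold the whole difficulty, and it is optimal to wait for everyone before each step. These lower bounds do not cover the usual setting in which \emph{each} client is smooth.

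A useful tool comes from another line of work. Muon~\citep{muon} moves a matrix parameter along an orthogonalized direction, so its step length is fixed in advance. Yan and Huang~\citep{yanhuang} recently applied it to federated compositional problems with full participation. Each of their clients keeps trackers that are never synchronized. The error of a tracker is bounded through the noise and the movement of the model, and the step size bounds that movement regardless of the gradients or the heterogeneity. Thus a client's information ages with \emph{distance} and not with time, and distance is under the server's control. This leads to the following question:
\textit{What is the best accuracy attainable on an arbitrary schedule of smooth heterogeneous clients, and can one method attain it without knowing the schedule in advance?}

We answer both parts up to logarithmic factors. Our contributions are the following.

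\begin{itemize}
\item We assign to each schedule and tolerance $\theta$ an integer $R_\theta$, the number of steps that the schedule can support. It is a shortest-path distance that the server can compute online. FedPaceMuon and FedPaceMuon-VR take one orthogonalized step whenever this distance increases.

\item We prove that our methods reach accuracy $\tilde O(\theta)$ once $R_\theta\ge L\Delta/\theta^2$, where $L$ is the smoothness and $\Delta$ is the initial gap. Conversely, if $R_\theta+1$ is below this threshold by a logarithmic factor, every randomized algorithm has error $\tilde\Omega(\theta)$ on that same schedule, even if it knows the schedule. We prove both directions with and without mean-square smoothness.

\item If $K$ clients need times $\tau_1,\dots,\tau_K$ per stochastic gradient of variance $\sigma^2$, we show that the optimal time to find an $\epsilon$-stationary point is
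\begin{equation}\label{eq:headline}
\tilde\Theta\Bigl(\tau_{\max}+\frac{\sigma^2\bar\tau_1}{K\epsilon^2}
+\frac{L\Delta}{\epsilon^2}\Bigl(\bar\tau_1+\frac{\sigma^2\bar\tau_{1/2}}{K\epsilon^2}\Bigr)\Bigr),
\qquad \bar\tau_\alpha=\Bigl(\frac1K\sum_{k=1}^K\tau_k^\alpha\Bigr)^{1/\alpha}.
\end{equation}
To our knowledge, the best previous bound is $O\bigl(\frac{L\Delta}{\epsilon^2}(\tau_{\max}+\frac{\sigma^2\bar\tau_1}{K\epsilon^2})\bigr)$~\citep{tr23,ringleader}. For general schedules we also obtain a rate that, after a warm-up, depends on the average staleness alone.
\end{itemize}

\section{Related Work}

\subsection{Federated Learning with Irregular Participation}
Reusing the latest gradient of each component goes back to incremental aggregated gradient methods~\citep{iag}. MIFA~\citep{mifa} applies this idea to unavailable devices. Its non-convex guarantee involves the clients' longest absences and assumes Lipschitz Hessians and bounded dissimilarity. Other memory-based methods remove the dissimilarity assumption but depend on the maximum delay~\citep{anarchic,dude}. Amplified updates handle schedules that are balanced over a fixed window~\citep{wangji,crawshaw}. These results give no matching lower bound for an individual schedule.

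\subsection{Asynchronous Optimization and Lower Bounds}
With homogeneous data, the maximum delay can be removed from the rate~\citep{cohen,koloskova,mishchenko}. Judging a stale gradient by the distance moved appears in~\citep{cohen}, and limiting the sum of the step sizes over the longest current delay appears in~\citep{wu}. The closest works to ours are those of Tyurin and Richt\'arik~\citep{tr23} and Tyurin~\citep{tyurin}. They prove that Malenia SGD is optimal, for fixed and for time-varying speeds, when only the average loss is smooth. Ringleader ASGD~\citep{ringleader} attains the same time complexity asynchronously. Our gain comes from the smoothness of each client, so it does not contradict their lower bounds.

Our hard instance builds on the chain of Carmon et al.~\citep{carmon}, the random masks of Arjevani et al.~\citep{arjevani}, and the idea of fitting parts of a chain to time windows~\citep{tyurin}. The new element is a chain whose links have different lengths. It lets a small group of clients hide a direction while each of them stays smooth.

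\subsection{Muon-Based Optimization and Tracking}
Muon is a steepest descent method for the spectral norm, and the descent inequality that we use is standard~\citep{pethick,kovalev}. Federated versions include FedMuon~\citep{takezawa} and the compositional methods FedCoMuon and FedCoMuon-VR~\citep{yanhuang}. From the latter we take the combination of per-client trackers with steps of bounded length. On a single machine, normalization was used earlier to control tracking errors~\citep{spider,cutkosky}. Our variance-reduced tracker is a lagged version of nested and tree-structured estimators~\citep{snvrg,arora}.

\paragraph{Notation.}
We write $[K]=\{1,\dots,K\}$. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. On row vectors all three equal the Euclidean norm. If $M=U\Sigma V^\top$ is a compact SVD, then $\operatorname{polar}(M)=UV^\top$, and $\operatorname{polar}(0)=0$. The letters $c,C$ denote positive universal constants that may change between occurrences. A tilde hides powers of $\log K$ and $\log(L\Delta/\epsilon^2)$.

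\section{Preliminaries}

We consider the distributed matrix-wise problem
\begin{equation}\label{eq:problem}
\min_{W\in\R^{m\times n}}F(W)=\frac1K\sum_{k=1}^KF^k(W),\qquad F^k(W)=\E_{\xi\sim\mathcal D^k}[F^k(W;\xi)].
\end{equation}
A random point $\hat W$ is $\epsilon$-stationary if $\E\|\nabla F(\hat W)\|_*\le\epsilon$. The case $m=1$ is the usual Euclidean problem.

Time consists of ticks $1,\dots,T$. A \emph{schedule} is a fixed finite list of \emph{jobs}. Each job has a client $k$, a start tick, and an end tick that is not earlier than the start tick. At the beginning of the start tick, the server chooses the job's query points from the replies received so far. The client draws one fresh independent sample $\xi\sim\mathcal D^k$. At the close of the end tick, it returns $\nabla F^k(\cdot;\xi)$ at the query points. The server gives its output after tick $T$. This model covers arbitrary participation, unequal batch sizes (several simultaneous jobs) and arbitrary delays.

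\begin{assumption}[Initial gap]\label{a:gap}
$F(W_0)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}[Smooth clients]\label{a:smooth}
$\|\nabla F^k(W)-\nabla F^k(W')\|_*\le L\|W-W'\|$ for all $k,W,W'$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{a:noise}
There is a positive definite $\Gamma\in\R^{m\times m}$ of trace one such that, with $|A|=\|\Gamma^{-1/2}A\|_F$, the noise $Z^k(W;\xi)=\nabla F^k(W;\xi)-\nabla F^k(W)$ satisfies
\[
\E Z^k(W;\xi)=0,\qquad \E|Z^k(W;\xi)|^2\le\sigma^2\qquad\text{for all }k,W.
\]
\end{assumption}

For $m=1$ these are the standard assumptions of non-convex FL~\citep{scaffold}. For $m>1$, Assumption~\ref{a:noise} is a form of the covariance condition in~\citep{asgo}, and a Frobenius variance bound $s^2$ implies it with $\sigma^2=ms^2$. Our algorithms do not use $\Gamma$. We assume neither bounded gradients nor any similarity between the clients.

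\section{Paced Federated Muon Methods}

This section first defines the clock that paces both methods and then describes their trackers.

\subsection{The Pacing Clock}

Fix a tolerance $\theta>0$ and the step length $\eta=\theta/L$. After $r$ steps, a client's gradient has changed by at most $r\theta$. Hence a $1/r$ fraction of the clients can be $r$ steps out of date at a cost of $\theta$. The other clients must supply enough samples to average out the noise. For integers $r\ge1$, the relevant noise level is
\begin{equation}\label{eq:profile}
\sigma_r=\sigma\quad\text{(plain clock)},\qquad\qquad \sigma_r=\min\{\sigma,r\theta\}\quad\text{(VR clock)}.
\end{equation}
For integers $0\le s<t\le T+1$, the \emph{window} $I=(s,t)$ consists of the ticks $s+1,\dots,t-1$. A job is \emph{inside} $I$ if it both starts and ends there. Let $N_k=N_k(I)$ count the jobs of client $k$ inside $I$.

\begin{definition}\label{d:resolve}
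A window \emph{resolves scale} $r$ if there is a set $S\subseteq[K]$ with
\begin{equation}\label{eq:resolve}
K-|S|<\frac Kr,\qquad N_k\ge1\ \ (k\in S),\qquad \frac{\sigma_r^2}{K^2}\sum_{k\in S}\frac1{N_k}\le\theta^2 .
\end{equation}
Its \emph{cost} $\ell(s,t)$ is the smallest scale that it does not resolve, or $\infty$ if it resolves all scales.
\end{definition}

To test \eqref{eq:resolve}, it suffices to omit the $\lceil K/r\rceil-1$ clients with the fewest jobs. Enlarging a window cannot lower its cost, and $\ell(s,s+1)=1$. The \emph{clock} is
\begin{equation}\label{eq:clock}
D_t=\min\Bigl\{\sum_{i=1}^p\ell(t_{i-1},t_i):\ p\ge0,\ 1\le t_0<\dots<t_p=t,\ \ell(0,t_0)<\infty\Bigr\},
\qquad R_\theta=D_{T+1}.
\end{equation}
Equivalently, $D_t=0$ while $\ell(0,t)<\infty$, and afterwards $D_t=\min_{1\le s<t}\{D_s+\ell(s,t)\}$. The server can therefore compute $D_{t+1}$ at the close of tick $t$, from the timestamps of completed jobs alone.

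Lemma~\ref{l:clock} shows that the clock increases by zero or one per tick. We call the ticks with $D_t=d$ \emph{epoch} $d$. During this epoch the model is $W_d$, and at its end the server takes one step. For this step, define
\begin{equation}\label{eq:blocks}
J=\lfloor\log_2(d+1)\rfloor,\qquad d_j=2^j\bigl(\lfloor(d+1)/2^j\rfloor-1\bigr)\qquad(0\le j\le J).
\end{equation}
Let $I_j$ be the window formed by epochs $d_j,\dots,d_j+2^j-1$, which is the latest completed dyadic block of $2^j$ epochs. Note that $d_0=d$ and $d_J=0$. For $j<J$, let $S_j$ satisfy \eqref{eq:resolve} for $I_j$ at scale $2^j$, with ties broken by a fixed rule. Such a set exists by Lemma~\ref{l:clock}. Put $S_J=[K]$. The \emph{level} of client $k$ is
\begin{equation}\label{eq:level}
j(k)=\min\{j:\ k\in S_j\cap S_{j+1}\cap\dots\cap S_J\}.
\end{equation}
We write $\avg_{k,j}$ for the average over the jobs of client $k$ inside $I_j$.

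\subsection{FedPaceMuon Algorithm}

Algorithm~\ref{alg} gives the procedure. In FedPaceMuon, each job computes one stochastic gradient at the model that is current when the job starts. The tracker of client $k$ averages the replies at the client's own level:
\begin{equation}\label{eq:plain}
M_d^k=\avg_{k,j(k)}\bigl[\text{returned stochastic gradient}\bigr].
\end{equation}
Clients that have recently been active thus get a short memory, and the others get a long one. With running sums over dyadic blocks, $R$ steps require $O(\log(R+1))$ stored matrices per client.

\begin{algorithm}[t]
\caption{FedPaceMuon and FedPaceMuon-VR Algorithms}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $W_0$, $L$, $\sigma$, tolerance $\theta>0$, and number of steps $R\ge1$.
\STATE \textbf{Initialize:} $\eta=\theta/L$ and $d=0$;
\FOR{$t=1,2,\dots$ until $d=R$}
\STATE Send $W_d$ (VR: the checkpoints \eqref{eq:check}) to each job that starts at tick $t$;
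\STATE Collect the jobs that end at tick $t$, and compute $D_{t+1}$ by \eqref{eq:clock};
\IF{$D_{t+1}=d+1$}
\STATE Compute the levels \eqref{eq:level} and the trackers $M_d^k$ by \eqref{eq:plain} (VR: by \eqref{eq:vr});
\STATE $\bar M_d=K^{-1}\sum_kM_d^k$;
\STATE $W_{d+1}=W_d-\eta\operatorname{polar}(\bar M_d)$, and $d\leftarrow d+1$;
\ENDIF
\ENDFOR
\STATE \textbf{Output:} a uniformly random element $\hat W$ of $W_0,\dots,W_{R-1}$.
\end{algorithmic}
\end{algorithm}

\subsection{FedPaceMuon-VR Algorithm}

FedPaceMuon-VR runs on the VR clock, which is at least as fast. A job that starts in epoch $d$ evaluates its single sample at the checkpoints
\begin{equation}\label{eq:check}
\bigl\{W_e:\ e=2^j(\lfloor d/2^j\rfloor-i)\ge0,\ \ j\ge0,\ i\in\{0,1,2\}\bigr\}.
\end{equation}
There are at most $3\log_2R+4$ of them, and they include $W_0$. The tracker starts from $W_0$ and adds gradient differences down to the client's level:
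\begin{equation}\label{eq:vr}
M_d^k=\avg_{k,J}\bigl[\nabla F^k(W_0;\xi)\bigr]
+\sum_{j=j(k)}^{J-1}\avg_{k,j}\bigl[\nabla F^k(W_{d_j};\xi)-\nabla F^k(W_{d_{j+1}};\xi)\bigr].
\end{equation}
By \eqref{eq:blocks}, $d_j-d_{j+1}\in\{2^j,2^{j+1}\}$. Hence every job inside $I_j$ has evaluated both of the required points.

\section{Convergence Analysis}

We now state the two upper bounds and the lower bound that matches them. The proofs are in the Appendix.

\subsection{Convergence Properties of FedPaceMuon}

\begin{theorem}\label{t:plain}
Let Assumptions~\ref{a:gap}--\ref{a:noise} hold, and use the plain clock. For every schedule, every $\theta>0$ and every integer $1\le R\le R_\theta$, FedPaceMuon stops by tick $T$ and satisfies
\begin{equation}\label{eq:upper}
\E\|\nabla F(\hat W)\|_*\le\frac{L\Delta}{\theta R}+(12\log_2R+3)\,\theta .
\end{equation}
\end{theorem}

\begin{remark}[Parameter choice and complexity]\label{r:param}
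Take $\theta=c\epsilon/\log(2+L\Delta/\epsilon^2)$ and $R=\lceil L\Delta/\theta^2\rceil$. Then the output is $\epsilon$-stationary as soon as the clock reaches $R$. Neither parameter depends on the schedule or on $K$.
\end{remark}

\subsection{Convergence Properties of FedPaceMuon-VR}

\begin{assumption}[Mean-square smooth noise]\label{a:mss}
$\E|Z^k(W;\xi)-Z^k(W';\xi)|^2\le L^2\|W-W'\|^2$ for all $k,W,W'$.
\end{assumption}

\begin{theorem}\label{t:vr}
Let Assumptions~\ref{a:gap}--\ref{a:mss} hold, and use the VR clock. For every schedule, every $\theta>0$ and every integer $1\le R\le R_\theta$, FedPaceMuon-VR stops by tick $T$ and satisfies \eqref{eq:upper}.
\end{theorem}

\begin{remark}[Complexity under full participation]
Suppose that every client completes one job per tick. With the parameters of Remark~\ref{r:param}, Corollary~\ref{c:speed} below gives
\[
\tilde O\Bigl(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{K\epsilon^4}\Bigr)
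\qquad\text{and}\qquad
\tilde O\Bigl(\frac{L\Delta}{\epsilon^2}+\frac{\sigma^2}{K\epsilon^2}+\frac{L\Delta\sigma}{K\epsilon^3}\Bigr)
\]
ticks for the two methods. These are the familiar optimal rates with linear speedup.
\end{remark}

\subsection{Optimality on Every Schedule}

In this subsection, an \emph{instance} satisfies Assumptions~\ref{a:gap}--\ref{a:noise} for the plain clock, and Assumptions~\ref{a:gap}--\ref{a:mss} for the VR clock. An \emph{algorithm} may be randomized and may know the whole schedule. It may query up to $P$ points per job, where $P$ is any fixed number.

\begin{theorem}\label{t:lower}
Fix a schedule, either clock, and $\theta>0$. Put $\mu=\lceil\log_2(R_\theta+2)\rceil$, and suppose that
\begin{equation}\label{eq:lowcond}
\mu\,(R_\theta+1)\le c\,L\Delta/\theta^2 .
\end{equation}
Then, for every $m\ge1$ and all sufficiently large $n$, every algorithm has an instance on which
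\[
\E\|\nabla F(\hat W)\|_*\ge c\,\theta/\sqrt\mu .
\]
\end{theorem}

Together, the three theorems identify the minimax error of a schedule.

\begin{theorem}\label{t:minimax}
For any schedule and either clock, let
\[
\theta_\star=\inf\{\theta>0:\ \theta^2(R_\theta+1)\ge L\Delta\},\qquad \Lambda=\log_2(2+L\Delta/\theta_\star^2).
\]
Let $P\ge1$ for the plain clock and $P\ge3\Lambda+4$ for the VR clock. For all sufficiently large $n$,
\[
\frac{c\,\theta_\star}{\Lambda}\ \le\ \inf_{\rm algorithms}\ \sup_{\rm instances}\ \E\|\nabla F(\hat W)\|_*\ \le\ C\Lambda\,\theta_\star .
\]
The upper bound holds in every dimension.
\end{theorem}

\begin{remark}[Scope]
The worst instance is chosen for the given schedule. This is the relevant order of quantifiers when availability may be correlated with the data. If clients are sampled at random independently of the instance, unbiased estimators such as~\citep{spider} can do better, and Theorem~\ref{t:lower} does not exclude this.
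\end{remark}

\section{Applications}

We evaluate the clock in two settings that have been studied before.

\subsection{Clients with Fixed Computation Times}

Suppose that client $k$ runs jobs back to back, each lasting $\tau_k$ ticks, where $\tau_1\ge\dots\ge\tau_K\ge1$. With $q_r=\lceil K/r\rceil$, define
\[
w(r)=\tau_{q_r}+\frac{\sigma_r^2}{K^2\theta^2}\sum_{k\ge q_r}\tau_k,\qquad
w_\infty=\tau_{\max}+\frac{\sigma^2\bar\tau_1}{K\theta^2},\qquad
\bar w=\max_{r\ge1}\frac{w(r)}r .
\]

\begin{corollary}\label{c:speed}
For $\epsilon\le c\sqrt{L\Delta}$ and either clock, the optimal number of ticks needed to find an $\epsilon$-stationary point is $\tilde\Theta(w_\infty+\bar wL\Delta/\epsilon^2)$, evaluated at $\theta=\epsilon$. For the plain clock this equals \eqref{eq:headline}. For the VR clock, $\bar w\le\bar\tau_1(1+\sigma/(K\epsilon))$.
\end{corollary}

Malenia SGD spends time of order $w_\infty$ on each of its $L\Delta/\epsilon^2$ steps~\citep{tr23}. With smooth clients, this price is paid only once. For example, let one client need $K^2$ ticks and all others one tick. Then $\tau_{\max}=K^2$, $\bar\tau_1=\Theta(K)$ and $\bar\tau_{1/2}\le4$, so both terms that multiply $L\Delta/\epsilon^2$ fall by a factor of order $K$.

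\subsection{Arbitrary Participation and Average Staleness}

The \emph{age} of client $k$ at tick $t$ is $t+1-s$, where $s$ is the latest start tick among its jobs that have ended by tick $t$. If there is no such job, take $s=0$. Let $\bar a$ be the average age over all clients and all $T$ ticks. Let $T_0$ be the first tick by whose close every client has replied and the job counts satisfy $\sigma^2K^{-2}\sum_k1/N_k\le\theta^2$.

\begin{corollary}\label{c:age}
Put $\kappa=1+2\sigma^2/(K\theta^2)$ for the plain clock and $\kappa=1+2\sigma/(K\theta)$ for the VR clock. If $T\ge2T_0$, then $R_\theta\ge T/(8\kappa\bar a)$. Hence, with the parameters of Remark~\ref{r:param}, our methods find an $\epsilon$-stationary point whenever $T\ge\max\{2T_0,\,8\kappa\bar aR\}$.
\end{corollary}

Apart from the warm-up $T_0$, this bound contains no maximum delay, and it needs no condition on Hessians or heterogeneity. The clock can also be much faster than the average age suggests. If $\sigma=0$ and all clients work in every tick of the first half and then leave, then $\bar a=\Theta(T)$, and yet $R_\theta=\Theta(T)$.

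\section{Conclusion}

We determined, up to logarithmic factors, the minimax rate of smooth non-convex federated optimization on every participation and delay schedule. Orthogonalized steps convert staleness into distance, and one shortest-path problem then gives both an online algorithm and a hard instance. The work is theoretical and reports no experiments. It leaves open the exact logarithmic factors, the gain available under bounded heterogeneity, and the corresponding characterization for compositional client objectives.

\appendix

\section{Convergence Analysis of FedPaceMuon and FedPaceMuon-VR}

The epochs, windows and levels depend only on the schedule, so they are deterministic. Since $\|\operatorname{polar}(M)\|\le1$, every run satisfies
\begin{equation}\label{eq:speed}
\|W_d-W_e\|\le\eta|d-e|,\qquad \|\nabla F^k(W_d)-\nabla F^k(W_e)\|_*\le\theta|d-e| .
\end{equation}
We also use $\|A\|_*\le\|\Gamma^{1/2}\|_F\|\Gamma^{-1/2}A\|_F=|A|$.

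\begin{lemma}[Clock]\label{l:clock}
We have $D_1=0$ and $D_{t+1}-D_t\in\{0,1\}$. A window formed by $r$ consecutive completed epochs resolves scale $r$. If it contains epoch $0$, then all $N_k\ge1$ and $\sigma^2K^{-2}\sum_{k=1}^K1/N_k\le\theta^2$.
\end{lemma}

\begin{proof}
Since $\ell(0,1)=1$, we have $D_1=0$. Definition \eqref{eq:clock} gives
\begin{equation}\label{eq:tri}
D_t\le D_s+\ell(s,t)\qquad(1\le s<t),
\end{equation}
and in particular $D_{t+1}\le D_t+1$. If $D_{t+1}=0$, then $\ell(0,t)\le\ell(0,t+1)<\infty$ and $D_t=0$. Otherwise $D_{t+1}=D_s+\ell(s,t+1)$ for some $s\le t$. This is $D_t+1$ if $s=t$, and it is at least $D_s+\ell(s,t)\ge D_t$ if $s<t$.

Let $(s,t)$ consist of epochs $e,\dots,e+r-1$, so that $D_t=e+r$. If $e\ge1$, then $D_s=e-1$, and \eqref{eq:tri} gives $\ell(s,t)\ge r+1$. If $e=0$, then $s=0$, and $D_t\ge1$ forces $\ell(0,t)=\infty$. In this case, apply \eqref{eq:resolve} at a scale larger than $\max\{K,\sigma/\theta\}$ to obtain the last claim.
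\end{proof}

\begin{lemma}[Tracking error]\label{l:track}
Under the assumptions of Theorem~\ref{t:plain} or Theorem~\ref{t:vr}, the corresponding method satisfies $\E\|\bar M_d-\nabla F(W_d)\|_*\le(6J+1)\theta$, where $J=\lfloor\log_2(d+1)\rfloor$.
\end{lemma}

\begin{proof}
Let $\tilde M^k$ be the tracker $M_d^k$ with each stochastic gradient replaced by the exact gradient at the same point.

\emph{Staleness.} For FedPaceMuon, $\tilde M^k$ is an average of gradients $\nabla F^k(W_e)$ with $d_{j(k)}\le e\le d$. For FedPaceMuon-VR, the sum \eqref{eq:vr} telescopes to $\tilde M^k=\nabla F^k(W_{d_{j(k)}})$. We have $d_0=d$ and $d-d_j<2^{j+1}$. By \eqref{eq:speed}, a client of level $0$ has $\tilde M^k=\nabla F^k(W_d)$, and a client of level $j\ge1$ has error at most $2^{j+1}\theta$. A client of level $j\ge1$ is not in $S_{j-1}$, so there are fewer than $K2^{1-j}$ such clients. Therefore
\begin{equation}\label{eq:bias}
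\frac1K\sum_k\|\tilde M^k-\nabla F^k(W_d)\|_*\le\sum_{j=1}^J2^{1-j}\,2^{j+1}\theta=4J\theta .
\end{equation}

\emph{Noise.} Write $K^{-1}\sum_k(M_d^k-\tilde M^k)=\sum_{j=0}^JE_j$, where $E_j$ collects the averages taken over $I_j$. Then
\[
E_j=\frac1K\sum_{k\in S_j'}\frac1{N_k(I_j)}\sum_{\text{jobs $i$ of $k$ inside }I_j}z_{i,j}
\]
for a deterministic set $S_j'\subseteq S_j$. Here $z_{i,j}$ is the noise of job $i$ at one point, or the difference of its noises at two points. Order the jobs by start tick. The query points of a job depend only on the samples of earlier jobs, so for fixed $j$ the $z_{i,j}$ are martingale differences. The norm $|\cdot|$ comes from an inner product. Hence a bound $\E|z_{i,j}|^2\le v_j^2$ for all $i$ implies
\[
\E|E_j|^2\le\frac{v_j^2}{K^2}\sum_{k\in S_j}\frac1{N_k(I_j)} .
\]
For FedPaceMuon, and for $j=J$ in FedPaceMuon-VR, we may take $v_j=\sigma$. Then \eqref{eq:resolve} and Lemma~\ref{l:clock} give $\E|E_j|^2\le\theta^2$. For $j<J$ in FedPaceMuon-VR, the two points are at distance at most $2^{j+1}\eta$. Assumptions~\ref{a:noise} and~\ref{a:mss} allow $v_j=\min\{2\sigma,2^{j+1}\theta\}=2\sigma_{2^j}$, so $\E|E_j|^2\le4\theta^2$. For both methods, $\sum_j\E\|E_j\|_*\le(2J+1)\theta$. Adding \eqref{eq:bias} proves the claim.
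\end{proof}

\begin{lemma}[Descent]\label{l:descent}
For every step $d$,
\[
F(W_{d+1})\le F(W_d)-\eta\|\nabla F(W_d)\|_*+2\eta\|\bar M_d-\nabla F(W_d)\|_*+L\eta^2/2 .
\]
\end{lemma}

\begin{proof}
Let $O=\operatorname{polar}(\bar M_d)$ and $A=\nabla F(W_d)$. Smoothness gives $F(W_{d+1})\le F(W_d)-\eta\langle A,O\rangle+L\eta^2/2$. Since $\|O\|\le1$ and $\langle\bar M_d,O\rangle=\|\bar M_d\|_*$,
\[
\langle A,O\rangle\ge\|\bar M_d\|_*-\|A-\bar M_d\|_*\ge\|A\|_*-2\|A-\bar M_d\|_* .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:plain} and~\ref{t:vr}]
By Lemma~\ref{l:clock}, $R$ epochs are completed by tick $T$. Sum Lemma~\ref{l:descent} over $d<R$, divide by $\eta R$, and apply Lemma~\ref{l:track} with $J\le\log_2R$. This gives
\[
\frac1R\sum_{d<R}\E\|\nabla F(W_d)\|_*\le\frac{\Delta}{\eta R}+2(6\log_2R+1)\theta+\frac{L\eta}2 .
\]
Substituting $\eta=\theta/L$ yields \eqref{eq:upper}.
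\end{proof}

\section{Analysis of the Lower Bound}

Fix a minimizing sequence $t_0<\dots<t_p=T+1$ in \eqref{eq:clock}, and put $t_{-1}=0$. Window $i$ is $(t_{i-1},t_i)$, and its cost $\ell_i$ is finite. We have $\sum_{i=1}^p\ell_i=R_\theta$, and so $p\le R_\theta$. We build a chain of coordinates that must be discovered in order. Part $i$ of the chain is hidden with the clients that are seldom heard during window $i$.

\begin{lemma}[Hiding in a window]\label{l:mask}
If a window does not resolve scale $r$, there are random variables $Y^1,\dots,Y^K$ with means $a_k\in[0,r]$ such that
\[
\frac1K\sum_ka_k=1,\qquad \Var Y^k\le\frac{4\sigma_r^2}{\theta^2},\qquad \sum_kN_k\Pr(Y^k\ne0)\le\frac14 .
\]
\end{lemma}

\begin{proof}
Order the clients so that $N_1\le\dots\le N_K$. Let $q=\lceil K/r\rceil$ and $v=\sigma_r/\theta$. If $N_q=0$, take $Y^k=K/q$ for $k\le q$, and $Y^k=0$ otherwise.

Suppose that $N_q\ge1$. The set $\{q,\dots,K\}$ must violate the last condition of \eqref{eq:resolve}, so $v>0$ and $\sum_{k\ge q}1/N_k>K^2/v^2$. Put
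\[
\omega_k=\frac1{\max\{N_k,N_q\}},\qquad \Omega=\sum_k\omega_k,\qquad a_k=\frac{K\omega_k}\Omega .
\]
Since $\Omega\ge q/N_q$, we have $a_k\le K/q\le r$. Since $N_k\omega_k\le1$, we have $\sum_kN_ka_k^2\le K^2/\Omega\le v^2$. Let $\beta_k=\min\{1,a_k^2/(4v^2)\}$, and let $Y^k$ equal $a_k/\beta_k$ with probability $\beta_k$ and zero otherwise. Its variance is $a_k^2(1-\beta_k)/\beta_k\le4v^2$, and $\sum_kN_k\beta_k\le1/4$.
\end{proof}

\paragraph{Links and samples.}
We list links $j=1,\dots,\nu$, with lengths $r_j$, in consecutive groups $0,\dots,p$. Group $0$ is a single \emph{hidden} link of length $1$. For $i\ge1$, let $\hat\ell_i$ be the least power of two with $\hat\ell_i\ge\ell_i$. Group $i$ consists of \emph{public} links of lengths $1,2,4,\dots,\hat\ell_i/2$ (none if $\hat\ell_i=1$), followed by $\mu$ hidden links of length $\hat\ell_i$. The lengths take at most $\mu+1$ distinct values, and
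\begin{equation}\label{eq:lengths}
1\le r_j\le2r_{j-1},\qquad H:=\sum_jr_j\le1+2(\mu+1)R_\theta\le4\mu(R_\theta+1).
\end{equation}
A sample of client $k$ is a vector $Y=(Y_1,\dots,Y_\nu)$ with independent entries. For a public link, $Y_j=1$. For a hidden link of group $i$, $Y_j$ has the law of $Y^k$ from Lemma~\ref{l:mask}, applied to window $i$ with $r=\ell_i$.

\paragraph{The chain.}
Fix nondecreasing $C^\infty$ functions $\Psi:\R\to[0,1]$ and $\Phi:\R\to[0,4]$. We require $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$. We also require $\Phi(z)=2+z$ on $[-1,1]$ and $\Phi'=0$ outside $[-3,3]$. Following~\citep{carmon}, let $h(y,z)=\Psi(-y)\Phi(-z)-\Psi(y)\Phi(z)$. Then $|h|\le4$, $\partial_yh\le0$, $h=0$ for $|y|\le\frac12$, and
\begin{equation}\label{eq:hlin}
h(y,z)=h(y,0)-z\Psi(|y|)\qquad\text{for }|z|\le1 .
\end{equation}
Let $\gamma(z)=z^2\Psi(2|z|)$. For $x\in\R^\nu$, put $Q_j(x)=\sum_{i\ge j}\gamma(x_i)$ and define
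\begin{align*}
G(x)&=-\Phi(x_1)+\sum_{j=2}^\nu r_j\,h\Bigl(\frac{x_{j-1}}{r_{j-1}},\frac{x_j}{r_j}\Bigr),\\
B_1(x)&=-x_1,\qquad
B_j(x)=-x_j\,\Psi\Bigl(\frac{|x_{j-1}|}{r_{j-1}}\Bigr)\Bigl[1-\Psi\Bigl(\frac{16Q_j(x)}{r_j^2}\Bigr)\Bigr]\quad(j\ge2),\\
G_Y(x)&=G(x)+\sum_{j=1}^\nu(Y_j-1)B_j(x).
\end{align*}

\begin{lemma}[Chain properties]\label{l:chain}
The following statements hold.
\begin{enumerate}
\item[(a)] $|G|\le4H$, $\|\nabla G\|\le CH$ and $\|\nabla^2G\|\le C$. If $j$ is the first index with $|x_j|<r_j$, then $\partial_jG(x)\le-1$.
\item[(b)] For $j\ge2$, $|B_j|\le r_j$, $\|\nabla B_j\|\le C$ and $\|\nabla^2B_j\|\le C/r_j$. At any point, all three vanish for all but $\mu+1$ indices $j\ge2$.
\item[(c)] On the open set where $|x_j|<\frac14$ for all $j\ge b$, we have $G_Y(x)=G_Y(x_{\le b},0)$. If also $Y_b=0$, then $G_Y(x)=G_Y(x_{<b},0)$ there.
\end{enumerate}
\end{lemma}

\begin{proof}
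(a) The first and second derivatives of $h$ and $\Phi$ are bounded. By \eqref{eq:lengths}, the gradient has bounded entries, and the Hessian is tridiagonal with bounded entries. For the index $j$ in the claim, link $j$ contributes exactly $-1$ to $\partial_jG$, by \eqref{eq:hlin} or by $\Phi'=1$ on $[-1,1]$. Link $j+1$, if present, contributes a nonpositive amount.

(b) The function $B_j$ and its derivatives vanish outside
\[
U_j=\{x:\ |x_{j-1}|>r_{j-1}/2,\ \ Q_j(x)<r_j^2/16\}.
\]
Since $\gamma(z)=z^2$ for $|z|\ge\frac12$, we have $|x_j|\le r_j/2$ on $U_j$. Since $\gamma\ge0$ and $|\gamma''|\le C$, we have $(\gamma')^2\le C\gamma$. Thus $\|\nabla Q_j\|\le Cr_j$ and $\|\nabla^2Q_j\|\le C$ on $U_j$. There, each of the two factors that multiply $x_j$ has gradient at most $C/r_j$ and Hessian at most $C/r_j^2$. The product rule gives the three bounds.

Now let $x\in U_j\cap U_{j'}$ with $j<j'$. Then
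\[
r_j^2/16>Q_j(x)\ge x_{j'-1}^2>r_{j'-1}^2/4\ge r_{j'}^2/16 .
\]
So the indices $j$ with $x\in U_j$ have distinct lengths, and there are at most $\mu+1$ of them.

(c) On this set, $\gamma(x_j)=0$ for $j\ge b$. Hence the terms of index less than $b$ do not depend on $x_{\ge b}$. The terms of index greater than $b$ vanish. By \eqref{eq:hlin}, or by the form of $\Phi$ if $b=1$, link $b$ of $G$ equals its value at $x_b=0$ plus $B_b(x)$. Therefore $G_Y(x)=G_Y(x_{<b},0)+Y_bB_b(x)$. Finally, $Q_b=0$ on this set, so $B_b$ depends only on $x_{\le b}$.
\end{proof}

\paragraph{Embedding.}
For an injection $\pi:[\nu]\to[n]$ and $u\in\R^n$, write $u_\pi=(u_{\pi(1)},\dots,u_{\pi(\nu)})$. Fix a radius $\varrho\ge\max\{\ell_0,C_0H^2\}$, where $C_0$ is a large universal constant. Define
\[
\chi(u)=1-\Psi\Bigl(\frac{\|u\|}{4\varrho}\Bigr),\qquad
f_Y(u)=\chi(u)\,G_Y(u_\pi)+\tfrac12(\|u\|-\varrho)_+^2 .
\]
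Let $f^k$ be the expectation of $f_Y$ for client $k$. The means of each $Y_j$ average to one over the clients, so
\[
f(u):=\frac1K\sum_kf^k(u)=\chi(u)G(u_\pi)+\tfrac12(\|u\|-\varrho)_+^2 .
\]

\begin{lemma}[Instance properties]\label{l:inst}
Each $f^k$ is $C\mu$-smooth, $f(0)-\inf f\le8H$, and $\E\|\nabla f_Y-\nabla f^k\|^2\le C\mu\sigma^2/\theta^2$. For the VR clock, the noise $\nabla f_Y-\nabla f^k$ is also $C\mu$-Lipschitz in mean square. Moreover, $\|\nabla f(u)\|\ge\frac12$ if $\|u\|>4\varrho$ or if $|u_{\pi(j)}|<\frac14$ for some $j$.
\end{lemma}

\begin{proof}
We regard $G$ and $B_j$ as functions of $u$. We have $\|\nabla\chi\|\le C/\varrho$ and $\|\nabla^2\chi\|\le C/\varrho^2$. Since $\varrho\ge H$, the norm bounds in Lemma~\ref{l:chain}(a),(b) also hold for $\chi G$ and $\chi B_j$, with a larger $C$. On the support of $\chi$ we have $|B_1|\le4\varrho$. Hence $\|\nabla(\chi B_1)\|\le C$ and $\|\nabla^2(\chi B_1)\|\le C/\varrho\le C/\ell_0$.

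Thus a hidden link $j$ of any group $i$ satisfies
\[
\|\nabla(\chi B_j)\|\le C,\qquad \|\nabla^2(\chi B_j)\|\le C/\ell_i,\qquad |\E Y_j-1|\le\ell_i .
\]
At most $\mu+2$ hidden links contribute at any point, and the last term of $f_Y$ is $1$-smooth. This proves the smoothness bound. The gap bound follows from $|G|\le4H$. By independence, the variance is
\[
\sum_j\Var(Y_j)\,\|\nabla(\chi B_j)\|^2\le C\mu\sigma^2/\theta^2 .
\]
For the VR clock we also have $\Var Y_j\le4\ell_i^2$. The derivative of the noise along a unit vector $e$ then has second moment $\sum_j\Var(Y_j)\|\nabla^2(\chi B_j)e\|^2\le C\mu$. Integrating along a segment and using Jensen's inequality gives the mean-square Lipschitz bound.

For the last claim, let $A=CH$ bound $\|\nabla(\chi G)\|$. This constant $C$ does not depend on $C_0$. If $\|u\|\ge\varrho+A+1$, the last term of $f$ has gradient norm at least $A+1$, so $\|\nabla f(u)\|\ge1$. Otherwise $\|u\|<2\varrho$, and $\chi=1$ near $u$. By hypothesis there is a first index $j$ with $|u_{\pi(j)}|<r_j$. Lemma~\ref{l:chain}(a) gives
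\[
\partial_{\pi(j)}f(u)\le-1+(A+1)r_j/\varrho\le-\tfrac12
\]
when $C_0$ is large enough.
\end{proof}

\begin{lemma}[The chain stays hidden]\label{l:hide}
Let $\pi$ be uniformly random and let $n$ be sufficiently large. For any algorithm with oracle $\nabla f_Y$, the output $\hat u$ satisfies $\|\nabla f(\hat u)\|\ge\frac12$ with probability at least $\frac12$.
\end{lemma}

\begin{proof}
Draw the samples of all jobs in advance. Call a hidden link $j$ of group $i$ \emph{blocking} if $Y_j=0$ in every job inside window $i$. By Lemma~\ref{l:mask}, each hidden link fails to be blocking with probability at most $\frac14$, independently of the others. So some group has no blocking link with probability at most
\[
\frac14+p\,4^{-\mu}\le\frac14+\frac{R_\theta}{(R_\theta+2)^2}\le\frac38 .
\]
Condition on samples for which blocking links $1=b_0<b_1<\dots<b_p$ exist, one in each group. Condition also on the algorithm's random seed. The injection $\pi$ is still uniform.

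Consider a simulated run with modified replies. For a job whose start tick $s$ satisfies $t_{i-1}<s\le t_i$, replace $G_Y(x)$ in $f_Y$ by $G_Y(x_{<b_i},0)$ if the job is inside window $i$, and by $G_Y(x_{\le b_i},0)$ otherwise. Treat the output as one more query, made at tick $t_p=T+1$.

A query made at a tick in $(t_{i-1},t_i]$ uses only jobs that ended before tick $t_i$. Such a job is either inside window $i$, or it started no later than $t_{i-1}$. In both cases its modified function involves only links of index less than $b_i$. By induction on the ticks, the query is therefore a function of $\pi(1),\dots,\pi(b_i-1)$.

Call this query $u$ \emph{lucky} if $\|u\|\le4\varrho$ and $|u_{\pi(j)}|\ge\frac14$ for some $j\ge b_i$. A vector of norm at most $4\varrho$ has at most $256\varrho^2$ entries of absolute value at least $\frac14$. Hence the query is lucky with probability at most $256\varrho^2\nu/(n-\nu)$. The number of queries is bounded independently of $n$. For large $n$, no query is lucky with probability at least $\frac78$.

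On this event every modified reply equals the true reply. This follows from $\chi=0$ if $\|u\|>4\varrho$, and otherwise from Lemma~\ref{l:chain}(c) and the blocking property. The true run thus coincides with the simulated run. Its output is not lucky, so Lemma~\ref{l:inst} gives $\|\nabla f(\hat u)\|\ge\frac12$. The total failure probability is at most $\frac38+\frac18$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $W_0=0$, and let $u(W)$ be the first row of $W$. For a large universal constant $C_1$, set
\[
\vartheta=\frac{\theta}{C_1\sqrt\mu},\qquad \lambda=\frac{C_1\mu\vartheta}{L},\qquad
F^k(W;Y)=\vartheta\lambda\,f_Y\bigl(u(W)/\lambda\bigr).
\]
Choose a diagonal $\Gamma$ with $\Gamma_{11}\ge\frac12$. Every gradient is supported on the first row, so its nuclear norm is its Euclidean norm, and its norm $|\cdot|$ is at most $\sqrt2$ times that. Also $\|u(W)-u(W')\|\le\|W-W'\|$. Lemma~\ref{l:inst} now gives Assumptions~\ref{a:smooth} and~\ref{a:noise}, and also Assumption~\ref{a:mss} for the VR clock. By \eqref{eq:lengths} and \eqref{eq:lowcond}, the initial gap is at most
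\[
8H\vartheta\lambda=\frac{8H\theta^2}{C_1L}\le\frac{32\mu(R_\theta+1)\theta^2}{C_1L}\le\Delta .
\]
Lemma~\ref{l:hide} gives $\E\|\nabla F(\hat W)\|_*\ge\vartheta/4$ on average over $\pi$. The same bound therefore holds for some fixed $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:minimax}]
The ratio $\sigma_r/\theta$ is nonincreasing in $\theta$. Hence all costs, and therefore $R_\theta$, are nondecreasing in $\theta$. Since $0\le R_\theta\le T$, we have $0<\theta_\star\le\sqrt{L\Delta}$.

For the upper bound, take $\theta=2\theta_\star$ and $R=\lceil L\Delta/\theta^2\rceil-1$, so that $R\le R_\theta$. If $R=0$, return $W_0$, for which smoothness gives $\|\nabla F(W_0)\|_*\le\sqrt{2L\Delta}\le\sqrt2\,\theta$. Otherwise $L\Delta/(\theta R)\le2\theta$ and $\log_2R\le\Lambda$, and \eqref{eq:upper} applies.

For the lower bound, monotonicity gives $R_\theta+1\le L\Delta/\theta_\star^2$ for every $\theta<\theta_\star$. Thus $\mu\le2\Lambda$, and \eqref{eq:lowcond} holds at $\theta=c'\theta_\star/\sqrt\Lambda$ for a small universal $c'$. Theorem~\ref{t:lower} completes the proof.
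\end{proof}

\section{Detailed Analysis of the Applications}

\begin{proof}[Proof of Corollary~\ref{c:speed}]
The function $w$ is nondecreasing, and it equals $w_\infty$ for large $r$. In a window of $u$ ticks we have $\lfloor u/\tau_k\rfloor-1\le N_k\le u/\tau_k$. In particular, $N_k\ge u/(3\tau_k)$ when $u\ge2\tau_k$.

If $u\ge3w(r)$, the set $S=\{q_r,\dots,K\}$ satisfies \eqref{eq:resolve}. A window of finite cost $r$ therefore has $t-s\le4w(r)\le4\min\{r\bar w,w_\infty\}$. Summing along a minimizing sequence in \eqref{eq:clock} gives
\begin{equation}\label{eq:s1}
T\le4w_\infty+4\bar wR_\theta .
\end{equation}

Conversely, let $u<w(r)/2$. Then $u$ is smaller than one of the two terms of $w(r)$. A set $S$ that omits fewer than $K/r$ clients contains a client with $\tau_k\ge\tau_{q_r}$, and it has $\sum_{k\in S}\tau_k\ge\sum_{k\ge q_r}\tau_k$. So $S$ violates the second or the third condition of \eqref{eq:resolve}, and the window costs at most $r$. It follows that $R_\theta=0$ if $T<w_\infty/2$. If $T\ge w_\infty/2$, go from $t_0=1$ to $T+1$ in increments of $\lceil w(r)/2\rceil$, shortening the last one if necessary. This uses at most $4T/w(r)$ windows, each of cost at most $r$. Optimizing over $r$ shows that
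\begin{equation}\label{eq:s2}
R_\theta\ge1\quad\Longrightarrow\quad T\ge\max\{w_\infty/2,\ \bar wR_\theta/4\}.
\end{equation}

The upper bound follows from \eqref{eq:s1} and Remark~\ref{r:param}. For the lower bound, let $\Lambda_\epsilon=\log_2(2+L\Delta/\epsilon^2)$ and $\theta=C\epsilon\sqrt{\Lambda_\epsilon}$. When $\epsilon\le c\sqrt{L\Delta}$, Theorem~\ref{t:lower} shows that accuracy $\epsilon$ requires $R_\theta\ge c'L\Delta/(\theta^2\Lambda_\epsilon)\ge1$. Now apply \eqref{eq:s2}. Replacing either choice of $\theta$ by $\epsilon$ changes $w$ only by logarithmic factors.

It remains to estimate $\bar w$. Since $q_r\ge K/r$ and the times are sorted,
\[
\frac{\tau_{q_r}}r\le\bar\tau_1,\qquad
\sum_{k\ge q_r}\tau_k\le\sqrt{\tau_{q_r}}\sum_k\sqrt{\tau_k}\le\frac{K^2\bar\tau_{1/2}}{q_r}\le Kr\,\bar\tau_{1/2}.
\]
For the plain clock this gives $\bar w\le\bar\tau_1+\sigma^2\bar\tau_{1/2}/(K\theta^2)$. In the other direction, fix $k$ and take $r=\lceil2K/k\rceil\le3K/k$. Then $q_r\le\lceil k/2\rceil$, so
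\[
\tau_k+\frac{\sigma^2}{K^2\theta^2}\cdot\frac{k\tau_k}2\le w(r)\le\frac{3K\bar w}k .
\]
Averaging the resulting bounds on $\tau_k$ and $\sqrt{\tau_k}$ gives $\bar\tau_1+\sigma^2\bar\tau_{1/2}/(K\theta^2)\le9(1+\ln K)^2\bar w$. This proves \eqref{eq:headline}. For the VR clock, $\sigma_r^2\le\sigma r\theta$ gives $\bar w\le\bar\tau_1(1+\sigma/(K\theta))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:age}]
Consider a window $(s,t)$ with $s\ge1$ and finite cost $r$. Either at least $K/r$ clients have $N_k=0$, or the set $\{k:N_k\ge1\}$ violates the last condition of \eqref{eq:resolve}. Hence
\[
\frac1K\sum_k\frac1{N_k+1}\ge\min\Bigl\{\frac1r,\frac{K\theta^2}{2\sigma_r^2}\Bigr\}\ge\frac1{\kappa r}.
\]
For client $k$, split the ticks $s,\dots,t-1$ into at most $N_k+1$ runs, starting a new run at each end tick of one of its jobs inside the window. At the $i$-th tick of a run, the client's age is at least $i$. Its ages over these ticks therefore sum to at least $(t-s)^2/(2(N_k+1))$.

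Apply this to a minimizing sequence in \eqref{eq:clock}, with costs $\ell_i$. The condition $\ell(0,t_0)<\infty$ forces $t_0\le T_0\le T/2$. The Cauchy--Schwarz inequality then gives
\[
T\bar a\ \ge\ \sum_{i=1}^p\frac{(t_i-t_{i-1})^2}{2\kappa\ell_i}\ \ge\ \frac{(T+1-t_0)^2}{2\kappa R_\theta}\ \ge\ \frac{T^2}{8\kappa R_\theta}.
\]
This is the first claim. The second follows from Theorems~\ref{t:plain} and~\ref{t:vr}.
\end{proof}

\end{document}
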